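# Uniqueness and an Energy Gap for Linear Feedback Nash Equilibria of Determinate LQ Infinite Horizon Games with Many Symmetric Players

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Linear Quadratic deterministic infinite horizon game with $M$ symmetric players is considered, and its stabilizing Linear Feedback Nash equilibria are studied without assuming that the strategies are symmetric. We assume that the Riccati equation of an isolated player has a stabilizing solution. We also assume that the game is determinate: its limiting Hamiltonian system is hyperbolic and has at most one decaying solution for each initial average state. We show that for some $c>0$ and all large $M$, at most one equilibrium has energy below $cM$, the energy being the worst case ratio of $\int(|x|^2+|u|^2)dt$ to $|x(0)|^2$. Such an equilibrium exists exactly when half of the eigenvalues of the Hamiltonian are stable, and it is then symmetric with bounded energy. The order $M$ is sharp, since some determinate scalar games have nonsymmetric equilibria with energy of that order. For games that are not determinate we prove a weaker classification under additional hypotheses.

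## 1. INTRODUCTION

Results on stationary games with many players usually describe one equilibrium of a prescribed form, and say little about the others. For the game considered here, Papavassilopoulos (Ref. 1, Proposition 2) restricted the players to symmetric linear strategies. He showed that a nondegenerate stabilizing solution of a nonsymmetric Riccati equation generates an equilibrium for all large $M$, locally unique among the symmetric ones. He also pointed out that nonsymmetric equilibria might exist. They do exist in symmetric scalar games with a shared state, where there can be $2^M-1$ equilibria (Ref. 2).

Huang and Zhou (Ref. 3) found a necessary and sufficient condition for asymptotic solvability on a finite horizon, where symmetry is automatic, and studied the limiting algebraic Riccati equation. The ergodic results of Ref. 4 concern feedbacks of a player's own state, and the uniqueness theorem of Ref. 5 concerns open loop equilibria. The closest uniqueness result that we know is that of Redaelli (Ref. 6, Theorem 2.6). It treats integrator dynamics and strongly displacement monotone costs, and it allows heterogeneous players, which we do not. Its uniqueness holds among solutions already known to be strongly monotone and to have mean field scaling, so that the influence of each player on the others is small by assumption.

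The present paper assumes no symmetry, monotonicity, scaling or stability margin of the equilibrium. Its main result, Proposition 2, says that in a determinate game with $M$ large, every stabilizing linear equilibrium other than that of Ref. 1 has energy at least $cM$. When the Hamiltonian has too few stable eigenvalues, all such equilibria do. Proposition 3 is a partial converse of the theorem of Ref. 1 that does not need determinacy. Proposition 4 shows that the order $M$ cannot be improved. The main tool is a trace inequality whose constant does not depend on the dimension or on the number of players.

## 2. PROBLEM STATEMENT

Player $i=1,\dots,M$ has state $x_i\in R^n$ and control $u_i\in R^m$. With $w=1/M$, $z=w\sum x_i$ and $\bar u=w\sum u_i$, the dynamics and costs are

$$\dot x_i=A_1x_i+B_1u_i+y,\qquad y=A_2z+B_2\bar u, \tag{1}$$

$$J_i=\frac12\int_0^\infty\left(x_i^TQx_i+2x_i^TQ_1z+z^TQ_2z+|u_i|^2\right)dt. \tag{2}$$

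The matrices are real and constant, $Q=Q^T\ge0$ and $Q_2=Q_2^T$. The game of Ref. 1 has $Q_1=Q_2=0$. As in the theorem of Ref. 1, we assume throughout that there is $K=K^T$ with

$$KA_1+A_1^TK+Q-KB_1B_1^TK=0,\qquad A_c=A_1-B_1B_1^TK\ \text{ Hurwitz}. \tag{3}$$

We set $\bar A=A_1+A_2$, $\bar B=B_1+B_2$ and $\bar Q=Q+Q_1$. Let $x,u$ be the stacked vectors, let $E_ix=x_i$, and let $U=M^{-1/2}\mathbf 1\otimes I_n$ and $V=M^{-1/2}\mathbf 1\otimes I_m$, where $\mathbf 1\in R^M$ is the vector of ones. Then $\dot x=\mathcal Ax+\mathcal Bu$, with

$$\mathcal A=I\otimes A_1+UA_2U^T,\qquad \mathcal B=[b_1\ \cdots\ b_M]=I\otimes B_1+UB_2V^T.$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. Unless stated otherwise, $c,C$ are positive constants that depend neither on $M$ nor on the strategies. Notice that $\|\mathcal A\|,\|\mathcal B\|\le C$.

**Definition 1** A profile $u=Fx$, with block rows $F_i$, is *stabilizing* if $A_F=\mathcal A+\mathcal BF$ is Hurwitz. It is an *equilibrium* if in addition no player can lower his cost, for any $x(0)$, by changing his own gain so that the profile remains stabilizing.

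The relation with unrestricted deviations is discussed in Comment 1.

**Definition 2** The *energy* of a stabilizing profile is $\Gamma=1+\|W\|$, where

$$|x(0)|_W^2=x(0)^TWx(0)=\int_0^\infty(|x|^2+|u|^2)\,dt. \tag{4}$$

The perturbed Hamiltonian and the nonsymmetric Riccati equation of Ref. 1 are

$$H=\begin{bmatrix}\bar A&-\bar BB_1^T\\-\bar Q&-A_1^T\end{bmatrix}, \tag{5}$$

$$YA_Y+A_1^TY+\bar Q=0,\qquad A_Y=\bar A-\bar BB_1^TY. \tag{6}$$

Equation (6) says that the graph of $Y$ is invariant under $H$. The eigenvalues of $H$ are then those of $A_Y$ together with those of $H_Y=-A_1^T+Y\bar BB_1^T$. We call a solution $Y$ *stabilizing* if $A_Y$ is Hurwitz, and *separated* if $H_Y$ shares no eigenvalue with $A_Y$ or with $A_c$.

**Definition 3** The game is *determinate* if $H$ has no eigenvalue on the imaginary axis and its stable subspace contains no nonzero vector of the form $(0,p)$.

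In a determinate game the stable subspace has dimension $n_s\le n$. If $n_s=n$, it is the graph of a stabilizing solution $Y$. This solution is separated, because $-H_Y$ is Hurwitz.

## 3. NASH SOLUTION

Let $F$ be stabilizing, and write its costs as $2J_i=x(0)^TP_ix(0)$ with $P_i$ symmetric. If player $i$ uses $u_i=F_ix+v$ with $v\in L^2$, then $x\in L^2$ and $x(t)\to0$. Differentiating $x^TP_ix$ gives

$$2J_i=x(0)^TP_ix(0)+\int_0^\infty\left(|v|^2+2v^T(F_i+b_i^TP_i)x\right)dt. \tag{7}$$

Taking $v=-\tau(F_i+b_i^TP_i)x$ with small $\tau>0$, we recover the standard fact (Ref. 7) that $F$ is an equilibrium if and only if

$$F_i=-b_i^TP_i,\qquad i=1,\dots,M. \tag{8}$$

We compare each control with the best response of a player who regards $y$ and $z$ as exogenous. This response involves the usual offset of mean field theory (Ref. 8). Along the trajectories of any stabilizing $F$, put

$$\varphi(t)=\int_0^\infty e^{A_c^Ts}(Ky+Q_1z)(t+s)\,ds=\Phi x(t),\qquad \dot\varphi=-A_c^T\varphi-Ky-Q_1z. \tag{9}$$

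The differential equation in (9) has no other bounded solution. Define the *residuals*

$$r_i=u_i+B_1^T(Kx_i+\varphi)=N_ix,\qquad r=Nx. \tag{10}$$

By (1), (3) and (9), the integrand of (2) equals

$$-\frac{d}{dt}\left(x_i^TKx_i+2x_i^T\varphi\right)+|r_i|^2+\omega,\qquad \omega=2\varphi^Ty-|B_1^T\varphi|^2+z^TQ_2z.$$

Let $G_i\ge0$ and $\Omega$ be the symmetric matrices of the quadratic forms $\int|r_i|^2dt$ and $\int\omega\,dt$ in $x(0)$. Then

$$P_i=E_i^TKE_i+E_i^T\Phi+\Phi^TE_i+G_i+\Omega,\qquad G_iA_F+A_F^TG_i+N_i^TN_i=0. \tag{11}$$

Since $E_ib_i=B_1+wB_2$, the equilibrium condition (8) becomes

$$N_i=-b_i^TG_i-D_i,\qquad D_i=wB_2^T(KE_i+\Phi)+(\Phi b_i)^TE_i+b_i^T\Omega. \tag{12}$$

We write $D$ for the matrix with block rows $D_i$.

Let us now consider the averages. Put $p=Kz+\varphi$, $\Pi=KU^T+\sqrt M\Phi$ and $\rho=V^Tr$. By (1), (3), (9) and (10),

$$\zeta=\sqrt M\begin{bmatrix}z\\p\end{bmatrix}=Zx,\qquad Z=\begin{bmatrix}U^T\\\Pi\end{bmatrix},\qquad \dot\zeta=H\zeta+\begin{bmatrix}\bar B\\KB_1\end{bmatrix}\rho. \tag{13}$$

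Also $F=-I\otimes B_1^TK-VB_1^T(\Pi-KU^T)+N$. Since $\mathcal BV=U\bar B$, this gives

$$A_F=A_\Pi+\mathcal BN,\qquad A_\Pi=I\otimes A_c+U\left[(\bar A-A_c)U^T-\bar BB_1^T\Pi\right]. \tag{14}$$

For a stabilizing solution $Y$ of (6), let $L_Y$ be the limit profile $u_i=-B_1^T[K(x_i-z)+Yz]$. Its closed loop matrix $A_*=I\otimes A_c+U(A_Y-A_c)U^T$ is orthogonally similar to $\operatorname{diag}(A_Y,A_c,\dots,A_c)$. With $\Xi=\Pi-YU^T$, every stabilizing $F$ satisfies

$$F-L_Y=N-VB_1^T\Xi,\qquad A_F=A_*-U\bar BB_1^T\Xi+\mathcal BN. \tag{15}$$

The second row of (13) reads $\Pi A_F+A_1^T\Pi+\bar QU^T=KB_1V^TN$. By (6) and (15) it is equivalent to

$$\Xi A_*-H_Y\Xi=\Xi U\bar BB_1^T\Xi+(KB_1V^T-\Pi\mathcal B)N. \tag{16}$$

If $Y$ is separated, the operator on the left splits into $M$ invertible Sylvester operators of two fixed types. The operator and Frobenius norms of a matrix with $n$ rows differ by a factor of at most $\sqrt n$. Hence, for every $n\times nM$ matrix $X$,

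$$\|X\|\le C\|XA_*-H_YX\|. \tag{17}$$

We can now state a local result. The existence assertion and its method are those of Ref. 1. The additional assertion is uniqueness among all profiles in a ball whose radius does not depend on $M$.

**Proposition 1**

Let $Y$ be a stabilizing, separated solution of (6). There is $\delta>0$ such that, for all large $M$, exactly one equilibrium satisfies $\|F-L_Y\|\le\delta$. This equilibrium, denoted by $F_Y^M$, is symmetric, and it satisfies $\|F_Y^M-L_Y\|\le C/M$ and $\Gamma\le C$.

**Proof**

*Existence.* Let $u_i=\Lambda_1(x_i-z)+\Lambda_2z$. Then $x_i-z$ and $z$ evolve with the matrices $\hat A_1=A_1+B_1\Lambda_1$ and $\hat A_2=\bar A+\bar B\Lambda_2$. The control $u_i$ enters these two variables through $(1-w)B_1$ and $w\bar B$. If $\hat P_{jk}$ are the blocks of the quadratic form $2J_i$ in these variables, the conditions to be met are, for $j,k=1,2$,

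$$\hat A_j^T\hat P_{jk}+\hat P_{jk}\hat A_k+\hat Q_{jk}+\Lambda_j^T\Lambda_k=0,\qquad \Lambda_k=-(1-w)B_1^T\hat P_{1k}-w\bar B^T\hat P_{2k}.$$

Here $\hat Q_{11}=Q$, $\hat Q_{12}=\hat Q_{21}^T=\bar Q$ and $\hat Q_{22}=Q+Q_1+Q_1^T+Q_2$.

At $w=0$ the system reduces to (3) for $\hat P_{11}$, to (6) for $\hat P_{12}$, and to a Lyapunov equation for $\hat P_{22}$. At $\hat P_{11}=K$, $\hat P_{12}=Y$ its derivative is block triangular, with the invertible diagonal blocks

$$X\mapsto XA_c+A_c^TX,\qquad X\mapsto XA_Y-H_YX,\qquad X\mapsto XA_Y+A_Y^TX.$$

The implicit function theorem gives a solution analytic in $w$. Its matrices $\hat A_1,\hat A_2$ tend to $A_c,A_Y$, and the two bounds follow.

*Uniqueness.* For small $\delta$, the variation of constants formula gives, on the ball $\|F-L_Y\|\le\delta$,

$$\|e^{A_Ft}\|\le Ce^{-ct},\qquad \|e^{A_Ft}-e^{A_{F'}t}\|\le Ce^{-ct}\|F-F'\|.$$

The constants here and below do not depend on $\delta$. Since $\sqrt My=(A_2U^T+B_2V^TF)x$, the matrices $\sqrt M\Phi$, $\Xi$, $N$ and $M\Omega$ are bounded Lipschitz functions of $F$ on the ball, uniformly in $M$. Under $L_Y$, the function $(Y-K)z$ solves the differential equation in (9), by (3) and (6). Thus $\Xi$ and $N$ vanish at $L_Y$, and $\|\Xi\|+\|N\|\le C\delta$ on the ball.

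The matrix with block rows $b_i^TG_i$ equals

$$\int_0^\infty \mathcal D\left(Ne^{A_Ft}\mathcal B\right)^TNe^{A_Ft}\,dt,$$

where $\mathcal D$ keeps only the $m\times m$ diagonal blocks. The map $\mathcal D$ does not increase the norm, and the integral is quadratic in $N$. Its Lipschitz constant is therefore at most $C\delta$. The three terms of $D$ in (12) have Lipschitz constants at most $C/M$, $C/\sqrt M$ and $C/M$, the second term being block diagonal. Hence two equilibria $F,F'$ in the ball satisfy

$$\|N-N'\|\le C(\delta+M^{-1/2})\|F-F'\|.$$

By (16) and (17), $\|\Xi-\Xi'\|\le C\delta\|F-F'\|+C\|N-N'\|$. Now (15) gives $\|F-F'\|\le C(\delta+M^{-1/2})\|F-F'\|$, so $F=F'$ for small $\delta$ and large $M$. ●

It remains to show that an arbitrary equilibrium of moderate energy lies in this ball. A perturbation argument does not suffice, because a player could have a large residual simply because the stability of the whole system depends on him. The next lemma excludes this. It is a regularized form of the familiar device of taking the trace of a Lyapunov equation against the inverse of its solution.

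**Lemma 1**

Let $A_0,\Delta$ be square matrices of any size and let $\mathcal B=[b_1\cdots b_M]$. Suppose that $\|A_0\|$, $\|\mathcal B\|$ and $\int_0^\infty\|e^{A_0t}\|^2dt$ are at most $\kappa$. Let $A=A_0+\Delta+\mathcal BN$, and let $G_i\ge0$ satisfy

$$G_iA+A^TG_i+N_i^TN_i=0,\qquad N_i=-b_i^TG_i-D_i.$$

Put $G=\sum G_i$, $g=\sum\operatorname{tr}(b_i^TG_ib_i)$ and $\theta=\operatorname{tr}[G(I+G)^{-1}]$. Then, with $C_\kappa$ depending only on $\kappa$,

$$\theta+g\le C_\kappa\left(\|D\|_{\rm Fr}^2+\|\Delta\|_{\rm Fr}^2\right). \tag{18}$$

**Proof**

The solution of $XA_0+A_0^TX=-I$ satisfies $(2\kappa)^{-1}I\le X\le\kappa I$. The change of state $x\mapsto X^{1/2}x$ preserves the equations and $g$. It changes the norms and the ordered eigenvalues of $G$, and hence $\theta$, by factors bounded in terms of $\kappa$. We may therefore assume that $A_0+A_0^T\le-2\alpha I$ and $\|\mathcal B\|\le\beta$, where $\alpha,\beta>0$ depend only on $\kappa$.

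Let $\varepsilon=\min\{1,\alpha/(4\beta^2)\}$, and put

$$R=(G+\varepsilon I)^{-1},\qquad \Theta=GR=I-\varepsilon R,\qquad \vartheta=\operatorname{tr}\Theta.$$

Then $0\le\Theta\le I$, $\|\Theta\|_{\rm Fr}^2\le\vartheta$ and $\theta\le\vartheta$. Add the Lyapunov equations, multiply by $R$ and take the trace. This gives $2\operatorname{tr}(\Theta A)+\|NR^{1/2}\|_{\rm Fr}^2=0$, and so

$$2\alpha\vartheta\le2\sqrt\vartheta\,\|\Delta\|_{\rm Fr}+2\operatorname{tr}(N\Theta\mathcal B)+\|NR^{1/2}\|_{\rm Fr}^2. \tag{19}$$

Since $G_i\le G+\varepsilon I$, we have $G_iRG_i\le G_i$. Thus

$$\|NR^{1/2}\|_{\rm Fr}^2\le\left(\sqrt g+\varepsilon^{-1/2}\|D\|_{\rm Fr}\right)^2\le\tfrac54g+\tfrac5\varepsilon\|D\|_{\rm Fr}^2.$$

For the middle term of (19),

$$\operatorname{tr}(N\Theta\mathcal B)=-g+\varepsilon\sum_i\operatorname{tr}(b_i^TG_iRb_i)-\operatorname{tr}(D\Theta\mathcal B).$$

We have $|\operatorname{tr}(D\Theta\mathcal B)|\le\beta\sqrt\vartheta\|D\|_{\rm Fr}$ and

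$$\sum_i\|G_i^{1/2}Rb_i\|_{\rm Fr}^2\le\beta^2\operatorname{tr}(RGR)\le\beta^2\vartheta/\varepsilon.$$

By the Cauchy–Schwarz inequality,

$$2\varepsilon\sum_i\operatorname{tr}(b_i^TG_iRb_i)\le2\beta\sqrt{\varepsilon g\vartheta}\le\tfrac14g+\alpha\vartheta.$$

Substitution in (19) yields

$$\alpha\vartheta+\tfrac12g\le2\sqrt\vartheta\left(\|\Delta\|_{\rm Fr}+\beta\|D\|_{\rm Fr}\right)+\tfrac5\varepsilon\|D\|_{\rm Fr}^2,$$

and Young's inequality gives (18). ●

We use $G,g,\theta$ with the same meaning for an equilibrium of the game. Since $|b_i^TG_ix|^2\le\operatorname{tr}(b_i^TG_ib_i)\,x^TG_ix$, equation (12) gives

$$|Nx|\le\left(g\,\max_ix^TG_ix\right)^{1/2}+|Dx|. \tag{20}$$

Notice also that $\theta\le1/2$ implies $\|G\|\le1$.

The next lemma bounds the right hand side of (18) by quantities that can be absorbed in its left hand side.

**Lemma 2**

Let $F$ be an equilibrium and let $\gamma=\Gamma/M$. Then

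$$\|Z\|^2+\|G\|\le C\Gamma,\qquad \|\Omega\|\le C\gamma,\qquad \|D\|_{\rm Fr}^2\le C\left(\gamma+\|\Omega\|_{\rm Fr}^2\right). \tag{21}$$

Suppose further that $H$ has no imaginary eigenvalue, and let $\mathcal P$ be its spectral projector on the unstable subspace. Then

$$\|\Omega\|_{\rm Fr}^2\le C\gamma^2(1+\theta),\qquad \|\mathcal PZ\|\le C\left(\sqrt{g\gamma}+\gamma\right). \tag{22}$$

**Proof**

The identity $|x(0)|^2=-2\int x^T(\mathcal Ax+\mathcal Bu)\,dt$ gives $|x|\le C|x|_W$. The function $|x(t)|_W$ is nonincreasing, so $|x(t)|_W\le\sqrt\Gamma|x(0)|$. Since $\sqrt M|z|\le|x|$, $\sqrt M|\bar u|\le|u|$ and the kernel in (9) decays exponentially,

$$\sqrt M\left(|\varphi(0)|+\|\varphi\|_{L^2}+\|y\|_{L^2}+\|z\|_{L^2}\right)\le C|x(0)|_W. \tag{23}$$

It follows that

$$|Zx|\le C|x|_W,\qquad \|\Phi\|^2\le C\gamma,\qquad G\le CW,\qquad |\Omega x|\le\frac{C\sqrt\Gamma}{M}|x|_W. \tag{24}$$

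The last bound comes from $|x'^T\Omega x|\le CM^{-1}|x'|_W|x|_W$. As $\Phi$ has only $n$ rows, $\sum_i\|\Phi b_i\|_{\rm Fr}^2=\|\Phi\mathcal B\|_{\rm Fr}^2\le C\gamma$. Together with (12), these estimates prove (21).

Now let $H$ be hyperbolic. The function $\zeta$ is bounded, so we may integrate the stable part of (13) forward from $0$ and its unstable part backward from infinity. We obtain

$$\|\zeta\|_{L^2}\le C\left(|\zeta(0)|+\|\rho\|_{L^2}\right),\qquad |\mathcal P\zeta(0)|\le C\sup_{t\ge0}|\rho(t)|. \tag{25}$$

The vector $\sqrt M(z,y,\varphi)$ is a fixed linear function of $(\zeta,\rho)$, and $\|\rho\|_{L^2}^2\le x(0)^TGx(0)$. Thus $-T\le\Omega\le T$, where $T=CM^{-1}(Z^TZ+G)$. From $\operatorname{tr}[(T-\Omega)(T+\Omega)]\ge0$ we get $\|\Omega\|_{\rm Fr}\le\|T\|_{\rm Fr}$. The matrix $Z^TZ$ has rank at most $2n$, and

$$\|G\|_{\rm Fr}^2\le\|G\|(1+\|G\|)\theta\le C\Gamma^2\theta.$$

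This proves the first inequality of (22).

Adding the equations (12) gives

$$-\rho=M^{-1/2}\Big(\sum_ib_i^TG_ix+B_2^Tp+\sum_i(\Phi b_i)^Tx_i\Big)+V^T\mathcal B^T\Omega x.$$

The two sums have norms at most $(g\,x^TGx)^{1/2}$ and $\|\Phi\mathcal B\|_{\rm Fr}|x|$. By (24),

$$|\rho(t)|\le C\Big(\sqrt{\frac gM}+\frac{\sqrt\Gamma}M\Big)|x(t)|_W\le C\left(\sqrt{g\gamma}+\gamma\right)|x(0)|.$$

The second inequality of (22) now follows from (25). ●

We can now state the main result.

**Proposition 2**

Let the game be determinate. There are $c>0$ and $M_0$ such that the following hold for $M\ge M_0$.

**2.1** If $n_s=n$, exactly one equilibrium has $\Gamma\le cM$. It is the symmetric equilibrium $F_Y^M$, where the graph of $Y$ is the stable subspace of $H$, and its energy is bounded independently of $M$.

**2.2** If $n_s<n$, no equilibrium has $\Gamma\le cM$.

**2.3** Let $n_s=n$, $Q>0$ and $Q_1=Q_2=0$, and let $x(0)$ be random with mean zero and identity covariance. Then the expected cost per player, $w\sum_i\mathbb EJ_i$, equals $\frac12\operatorname{tr}K+O(1/M)$ at $F_Y^M$. It is at least $\frac12\operatorname{tr}K+c$ at every other equilibrium.

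**Proof**

In the first two parts, $F$ is an equilibrium with $\gamma\le c\le1$.

*Proof of 2.1.* The map $(z,p)\mapsto p-Yz$ vanishes on the kernel of $\mathcal P$, so (22) gives

$$\|\Xi\|\le C\|\mathcal PZ\|\le C\left(\sqrt{g\gamma}+\gamma\right).$$

By (11), (12) and (15), Lemma 1 applies with $A_0=A_*$, with $\Delta=-U\bar BB_1^T\Xi$, and with $\kappa$ independent of $M$. The rank of $\Delta$ is at most $n$. Using (21) and (22), we find

$$\theta+g\le C\gamma(1+\theta+g).$$

If $c$ is small, this gives $\theta+g\le C\gamma\le1/2$. Then $\|G\|\le1$, $\|D\|_{\rm Fr}^2\le C\gamma$ and $\|\Xi\|\le C\gamma$, and (20) gives $\|N\|\le C\sqrt\gamma$. By (15),

$$\|F-L_Y\|\le C\sqrt\gamma.$$

Decrease $c$ so that the right hand side is at most $\delta$. For large $M$, Proposition 1 shows that $F=F_Y^M$. Conversely, $F_Y^M$ has $\Gamma\le C\le cM$ for large $M$.

*Proof of 2.2.* By determinacy the map $(z,p)\mapsto(z,\mathcal P(z,p))$ is injective. Hence

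$$\|\Pi\|\le C(1+\|\mathcal PZ\|)\le C\left(1+\sqrt{g\gamma}\right).$$

Apply Lemma 1 to (14), with $A_0=I\otimes A_c$ and $\Delta=A_\Pi-A_0$, which has rank at most $n$. This gives $\theta+g\le C+C\gamma(\theta+g)$. For small $c$ we obtain $g\le C$, and so $\|\mathcal PZ\|\le C\sqrt\gamma$.

Since $n_s<n$, there is a unit vector $\xi\in R^n$ such that $\xi^Tz$ vanishes on the stable subspace. Thus $|\xi^Tz|\le C|\mathcal P(z,p)|$. Applying this to the vector $ZU\xi=(\xi,\Pi U\xi)$ gives $1\le C\sqrt\gamma$, which is impossible for small $c$.

*Proof of 2.3.* With $S=\sum P_i$, the expected cost per player is $\operatorname{tr}S/(2M)$. At $F_Y^M$,

$$\operatorname{tr}S=(M-1)\operatorname{tr}\hat P_{11}+\operatorname{tr}\hat P_{22}=M\operatorname{tr}K+O(1).$$

Under any stabilizing profile, the pairs $(x_i-z,u_i-\bar u)$ follow the dynamics $(A_1,B_1)$ of an isolated player. Subtracting the averages does not increase the total running cost. Therefore $S\ge S_0=(I-w\mathbf 1\mathbf 1^T)\otimes K$, and

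$$\operatorname{tr}S\ge\operatorname{tr}S_0+\|S-S_0\|\ge(M-1)\operatorname{tr}K+\|S\|-\|K\|.$$

Moreover $S\ge\min\{1,\lambda_{\min}(Q)\}W$. By 2.1, every other equilibrium has $\|W\|>cM-1$. The claim follows after decreasing $c$ and increasing $M_0$. ●

**Comment 1**

Let $Q>0$ and $Q_1=Q_2=0$. Then $\Gamma$ is comparable to $1+\sup_{|x(0)|=1}\sum J_i$, so Proposition 2 is a statement about total cost. A linear profile with finite costs is then stabilizing, so every equilibrium in the sense of Ref. 1 satisfies Definition 1.

In this case $F_Y^M$ is also an equilibrium against unrestricted deviations, for large $M$. Indeed, a deviation of finite cost has $x_i,u_i\in L^2$. With $v=u_i-\Lambda_1(x_i-z)-\Lambda_2z$ we have $\dot z=\hat A_2z+w\bar Bv$. This is a system with the Hurwitz matrix $A_Y+O(w)$ and an $L^2$ input. Hence $z$ and $v$ are in $L^2$, and (7) applies.

**Comment 2**

Determinacy with $n_s=n$ is an open condition. It holds when $A_2,B_2,Q_1$ are small, since for zero coupling $Y=K$ and $H_Y=-A_c^T$. It also holds for integrator dynamics ($A_1=A_2=B_2=0$, $B_1=I$, $Q>0$) whenever $\bar Q$ has no eigenvalue in $(-\infty,0]$. In that case $Y$ is the principal square root of $\bar Q$. This includes the monotone case $\bar Q+\bar Q^T>0$.

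Uniqueness can fail without determinacy. In the scalar example of Ref. 1, two distinct negative eigenvalues of $H$ give two symmetric equilibria of bounded energy. For games that are not determinate we have the following weaker result. It assumes that the energy is bounded and that no single player bears a fixed share of it when all start from the same state. For a stabilizing profile, let

$$s_M=\frac1M\max_i\ \max_{|\xi|=1}\int_0^\infty(|x_i|^2+|u_i|^2)\,dt,\qquad x(0)=(\xi,\dots,\xi).$$

The equilibria $F_Y^M$ have $s_M=O(1/M)$.

**Proposition 3**

Assume only (3). Consider equilibria $F^M$, along a sequence $M\to\infty$, with bounded energy and with $s_M\to0$.

**3.1** Equation (6) has a stabilizing solution $Y$ such that $\|(F^M-L_Y)U\|\to0$ along a subsequence.

**3.2** If this $Y$ is separated, then $F^M=F_Y^M$ for all large $M$ in that subsequence.

**Proof**

Constants may now depend on the energy bound. By (21), $\Pi$ and $G$ are bounded, and $\|\Omega\|_{\rm Fr}^2\le nM\|\Omega\|^2\le C/M$. Thus $\|D\|_{\rm Fr}^2\le C/M$. Lemma 1, with $A_0=I\otimes A_c$ and $\Delta=A_\Pi-A_0$, gives $g\le C$. By (10) and (23), $\|U^TG_iU\|\le C(s_M+1/M)$ for every $i$. Hence (20) gives $\|NU\|\to0$.

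Pass to a subsequence along which $Y_M=\Pi U$ converges to some $Y$. By (14),

$$A_FU=UA_{Y_M}+\mathcal BNU=UA_Y+o(1).$$

The second row of (13), multiplied by $U$, now gives (6) in the limit. Let $A_Y\xi=\lambda\xi$ for a complex unit vector $\xi$. From $WA_F+A_F^TW\le-I$ and the boundedness of $W$,

$$2\operatorname{Re}\lambda\;(U\xi)^*W(U\xi)\le-1+o(1).$$

Thus $\operatorname{Re}\lambda<0$, and $Y$ is stabilizing. Since $\Xi U=Y_M-Y\to0$, equation (15) proves 3.1.

In an orthonormal basis adapted to the range of $U$, the matrix $A_\Pi$ has the form

$$\begin{bmatrix}A_{Y_M}&*\\0&I_{M-1}\otimes A_c\end{bmatrix},$$

with a bounded off-diagonal block. For large $M$, Lemma 1 therefore applies with $A_0=A_\Pi$, $\Delta=0$ and a fixed $\kappa$. It gives $g\le C/M$, so $\|N\|\to0$ by (20). If $Y$ is separated, (16) and (17) give $\|\Xi\|\le o(1)\|\Xi\|+C\|N\|$. Hence $\|F^M-L_Y\|\to0$, and Proposition 1 proves 3.2. ●

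## 4. A SCALAR EXAMPLE

We now show that the order $M$ is sharp in both 2.1 and 2.2. Let

$$\dot x_i=a_1x_i+az+u_i,\qquad J_i=\frac12\int_0^\infty(qx_i^2+u_i^2)\,dt,\qquad a>0,\quad q>0.$$

Put $\nu=\sqrt{a_1^2+q}$ and $d=\nu^2+aa_1$. Then $K=a_1+\nu$, $A_c=-\nu$ and $\det(sI-H)=s^2-as-d$. Since $(0,1)$ is not an eigenvector of $H$, the game is determinate when $d\ne0$. It has $n_s=1$ if $d>0$, and $n_s=0$ if $d<0$. Define

$$\psi(\mu)=(\mu+\nu)^2-a(\mu-a_1)=\mu^2-(a-2\nu)\mu+d.$$

**Proposition 4**

Suppose that $\psi$ has a simple positive root $\mu$. Then for all large $M$ there is a nonsymmetric equilibrium with $\Gamma\le CM$. It is an equilibrium against unrestricted deviations as well. If all the players start at $1$, then $z(t)\to e^{-\mu t}$ as $M\to\infty$, and $-\mu$ is not an eigenvalue of $H$.

**Proof**

Let $X_1=x_1/M$ and let $X_2$ be the average of $x_2,\dots,x_M$, so that $z=X_1+(1-w)X_2$. Put $X=(X_1,X_2)^T$ and $\tilde x_j=x_j-X_2$. We look for strategies

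$$u_1=MfX,\qquad u_j=\ell\tilde x_j+kX\quad(j\ge2),$$

where $f,k$ are row vectors. Then $\dot{\tilde x}_j=(a_1+\ell)\tilde x_j$ and $\dot X=\mathbf AX$, where

$$\mathbf A=a_1I+a\begin{bmatrix}w\\1\end{bmatrix}\begin{bmatrix}1&1-w\end{bmatrix}+\begin{bmatrix}f\\k\end{bmatrix}.$$

Let $e_1,e_2$ be the unit vectors of $R^2$, and write $k=(\sigma-a,\ \tau-a_1-a)$.

*Player 1.* His cost is $\frac12M^2\int(qX_1^2+(fX)^2)dt$. Condition (8) says that $f$ is the stabilizing regulator gain for the pair $(\mathbf A-e_1f,\ e_1)$ with state weight $qe_1e_1^T$. At $w=0$,

$$\mathbf A-e_1f=\begin{bmatrix}a_1&0\\\sigma&\tau\end{bmatrix}.$$

For $\sigma,\tau>0$ this pair is controllable, and the Hamiltonian of the regulator has eigenvalues $\pm\nu,\pm\tau$. So the stabilizing gain exists and is analytic in $(\sigma,\tau,w)$ near $w=0$. At $w=0$ the closed loop eigenvalues are $-\nu,-\tau$, which forces

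$$\mathbf A=\begin{bmatrix}-\nu-2\tau&-2\tau(\nu+\tau)/\sigma\\\sigma&\tau\end{bmatrix}. \tag{26}$$

*Player $j\ge2$.* We have $2J_j=p_{11}\tilde x_j^2+2\tilde x_jp_{12}X+X^Tp_{22}X$, evaluated at $t=0$. While $\mathbf A$ and $a_1+\ell$ are stable, the coefficients are analytic in $(\ell,\sigma,\tau,w)$, and

$$2(a_1+\ell)p_{11}+q+\ell^2=0,\qquad p_{12}\left(\mathbf A+(a_1+\ell)I\right)+qe_2^T+\ell k=0.$$

With $w'=w/(1-w)$, condition (8) reads

$$\ell+(1-w')p_{11}+w'p_{12}e_2=0,\qquad k+(1-w')p_{12}+w'e_2^Tp_{22}=0. \tag{27}$$

These are three equations for $(\ell,\sigma,\tau)$.

*Solution of (27).* At $w=0$ the first equation reduces to $\ell^2+2a_1\ell-q=0$, which has the simple root $\ell=-K$. Multiplying the second by the invertible matrix $\mathbf A+(a_1+\ell)I$ turns it into $k(\mathbf A+a_1I)-qe_2^T=0$. By (26), the first component of this equation is

$$\sigma(a+\nu+\tau)=a(\nu+2\tau-a_1).$$

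After eliminating $\sigma$, the second component becomes

$$-\frac{\nu-a_1}{\nu+2\tau-a_1}\,\psi(\tau)=0.$$

The fraction is nonzero because $\nu>|a_1|$. Thus $(\ell,\sigma,\tau)=(-K,\ \nu+\mu,\ \mu)$ solves (27) at $w=0$. The Jacobian is nonsingular there, since each of the three successive equations has a simple root. The implicit function theorem gives an equilibrium for all large $M$, with

$$\mathbf A\to\begin{bmatrix}-\nu-2\mu&-2\mu\\\nu+\mu&\mu\end{bmatrix},\qquad a_1+\ell\to-\nu. \tag{28}$$

*Properties.* The coefficient of $x_2$ in $u_1$ tends to $-2\mu$, while that of $x_1$ in $u_2$ tends to $0$. So the equilibrium is not symmetric. Since $|X(0)|^2\le2|x(0)|^2/M$,

$$\int_0^\infty(|x|^2+|u|^2)\,dt\le C\left(M^2|X(0)|^2+|x(0)|^2\right)\le CM|x(0)|^2.$$

The row $(1,1)$ is a left eigenvector of the limit in (28), with eigenvalue $-\mu$. This gives the limit of $z$. Also $\det(-\mu I-H)=2\mu(\mu+\nu)-\psi(\mu)>0$.

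Finally, a deviation of player 1 with finite cost has $X_1,u_1\in L^2$. The $(1,2)$ entry of $\mathbf A-e_1f$ is $aw(1-w)\ne0$, so $X$ is observable from $X_1$ and belongs to $L^2$. If player $j\ge2$ deviates with finite cost, then $X$ solves a system with the Hurwitz matrix $\mathbf A+O(w)$ and an $L^2$ input, as in Comment 1. In both cases $v\in L^2$, and (7) applies. ●

**Case I.** Let $d>0$ and $a>2\nu+2\sqrt d$. Then $\psi$ has two simple positive roots, and nonsymmetric equilibria of energy $O(M)$ coexist with $F_Y^M$. For instance, $a_1=0$, $q=1$, $a=9/2$ gives $\mu=2$ and $\mu=1/2$. Thus 2.1 is false if $c$ is replaced by a sufficiently large constant.

**Case II.** Let $d<0$. Then $\psi$ always has one simple positive root. Equilibria of energy $O(M)$ exist although (6) has no stabilizing solution. Thus 2.2 is also false for a sufficiently large constant.

In both cases the state of player 1 grows to order $M$ from equal initial states, so that he alone carries a fixed part of the average.

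## 5. CONCLUSIONS

For determinate games with many players, the restriction to symmetric strategies in Ref. 1 loses no equilibrium of energy below $cM$. The existence of such an equilibrium is decided by the number of stable eigenvalues of $H$, and at energy of order $M$ symmetry can break. The results concern stationary linear strategies, and we have not computed the best constant $c$ or described all the equilibria above the threshold. For games that are not determinate, Proposition 3 leaves open the equilibria of unbounded energy, those in which a few players bear a fixed share of the energy, and uniqueness near solutions of (6) that are not separated.

## REFERENCES

1. G. P. Papavassilopoulos, Limiting Behavior of LQ Deterministic Infinite Horizon Nash Games with Symmetric Players as the Number of Players goes to Infinity, arXiv preprint, 2014.
2. J. Engwerda, Properties of feedback Nash equilibria in scalar LQ differential games, *Automatica* 69 (2016), 364–374.
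3. M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, *IEEE Trans. Automatic Control* 65 (2020); arXiv:1903.08776.
4. M. Bardi and F. S. Priuli, Linear-quadratic N-person and mean-field games with ergodic cost, *SIAM J. Control and Optimization* 52 (2014); arXiv:1401.1421.
5. L. Tangpi and K. Zhang, The convergence problem for ergodic mean field games, arXiv:2612.23040, 2026.
6. D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, arXiv:2609.31091, 2026.
7. J. Engwerda, *LQ Dynamic Optimization and Differential Games*, Wiley, 2005.
8. M. Huang, P. E. Caines and R. P. Malhamé, Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria, *IEEE Trans. Automatic Control* 52 (2007), 1560–1571.
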